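\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\scshape\mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape\mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape\mdseries Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The Cost of Mirror Symmetry in Toeplitz-Structured Compressed Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ Making a random Toeplitz matrix symmetric saves independent entries, and in one dimension the number $k$ of measurements needed stays nearly linear in the sparsity $m$. We ask whether this remains true for images, and show that it does not. Let a random filter that is even in each coordinate be observed on a central window with shortest side $w$, in a large field of $n$ pixels. Then uniform recovery by $l_1$-minimization has the threshold $k\asymp m^3w^{-2}\ln n$. This means $k\approx m^{3/2}$ for a square window and $k\asymp m^3\ln n$ for a window of two lines. We determine the threshold up to constant factors for every reflection group of the lattice. The exponent $3$ is the first case of $h+1$, where $h$ is a Coxeter number. In the plane, a lattice symmetry group causes a polynomial loss exactly when it contains a reflection.

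\section{Introduction}

In compressed sensing, a vector $x\in\R^n$ with at most $m$ nonzero entries (an {\it $m$-sparse} vector) is to be found from $y=Ax$, where $A$ has $k\ll n$ rows. The standard decoder is
$$\min\|z\|_1\quad\mbox{subject to}\quad Az=y.\eqno(1.1)$$
It recovers all $m$-sparse vectors if and only if $\|v_T\|_1<\frac12\|v\|_1$ for all nonzero $v\in\ker A$ and all index sets with $|T|\le m$ \cite{FR}. We write $m^*(A)$ for the largest such $m$. Lower bounds on $m^*(A)$ usually come from the {\it restricted isometry property} (RIP), which asks that, for some $\delta<1/3$,
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\mbox{for all $3m$-sparse }x.\eqno(1.2)$$

Bajwa et al.\ \cite{Baj} proved RIP for random Toeplitz matrices with $k\ge Cm^3\ln(n/m)$. Sebert, Ying and Zou \cite{SYZ} obtained this rate for block matrices, including two-dimensional convolutions. For convolution with independent coefficients and any fixed set of rows, Krahmer, Mendelson and Rauhut \cite{KMR} reduced it to $Cm\ln^2m\ln^2n$; see \cite{HPX,MRW} for further savings in the logarithms. Huang, Fan and Zhu \cite{HFZ} proposed the symmetric matrix $(a_{|q-p|})$, which has fewer independent entries. They stated the cubic bound for it, first for the leading rows and then for arbitrary rows. From experiments, one of them on an image, they concluded that symmetry does not harm recovery. Its effect on the operator norm is also limited to a constant factor \cite{Ona}.

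For images and volumes, the corresponding matrix is the {\it multilevel symmetric Toeplitz matrix}
$$A=k^{-1/2}\big(a_{|q_1-p_1|,\ldots,|q_d-p_d|}\big)_{p\in\Theta,\,q\in Q},\qquad Q=\{-N,\ldots,N\}^d,\eqno(1.3)$$
where $n=|Q|$, the window $\Theta\subset Q$ has $k$ points, and the $a$'s are independent. For $d=2$ it consists of rows of a symmetric block Toeplitz matrix with symmetric Toeplitz blocks. Point spread functions with this symmetry are standard in image processing \cite{NCT}. We ask what the symmetry costs. We have not found this question in the literature.

The cost turns out to be a power of $m$. For a central box $\Theta$ with shortest side $w$, we show that
$$k\asymp m^3w^{-2}\ln n\eqno(1.4)$$
measurements are necessary and sufficient, under the size conditions of Theorem 2.6. For a cube in dimension $d\ge2$, this is $k\approx m^{3d/(d+2)}$ up to logarithms. For a planar window of two lines it is $m^3\ln n$. So the cubic rate in \cite{HFZ}, which is far from sharp on one level, is the exact rate here. Below the threshold, no decoder is stable. The cause is that a sensor sees only the part of the signal that is even about the mirrors through it, and an odd bump of length $m\gg w$ is almost odd about all $w$ parallel mirrors at once.

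More generally, let $W\subset GL_d(\Z)$ be a finite group. Draw an independent variable $\zeta_O$ for each orbit $O$ of $W$ in $\Z^d$, and put
$$a_t=\zeta_{Wt},\qquad A=k^{-1/2}(a_{q-p})_{p\in\Theta,\,q\in Q}.\eqno(1.5)$$
The group of coordinate sign changes gives (1.3). We find the threshold for every $W$ generated by reflections. On thin windows it is $m^{h+1}$ up to logarithms, where $h$ is the Coxeter number. This gives $m^5$ for the symmetry of a square and $m^7$ for that of a hexagon.

The RIP theorems of \cite{Baj,SYZ,KMR,HPX} concern matrices with $\Ex A^\top A=I$. Here $\Ex A^\top A$ is nearly singular, and RIP fails far below the recovery threshold (Remark 2). The closest work on such designs assumes independent Gaussian rows: see \cite{RWY} for success of $l_1$ methods and \cite{KKMR} for failure. In (1.5) the rows are dependent, and the ill conditioning comes from the symmetry alone.

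\section{Main Result}

We reduce the problem to the least eigenvalue of a $|W|\times|W|$ matrix depending on a frequency. For sufficiency we split a null vector into spectral pieces, in the spirit of Nash's inequality \cite{Nash}, and estimate that eigenvalue by interpolation on orbits. For necessity we complete an alternating bump to a null vector by means of a Riesz product.

The $\zeta_O$ have a fixed subgaussian law with mean $0$ and variance $1$. This covers the three distributions used in \cite{HFZ}. Constants $c,C>0$, including those in $\asymp$, depend only on $d$, $W$, this law, and fixed parameters $\gamma,\eta\in(0,1)$. We assume that $n$ is sufficiently large, and {\it with high probability} means with probability at least $1-n^{-c}$. We write $\|\cdot\|$ for the operator norm, $\delta_q$ for the unit vectors, and $|\theta|_\T$ for the distance from $\theta$ to $\Z$. Also $e(\theta)=e^{2\pi i\theta}$, and $\hat x(\xi)=\sum_qx(q)e(-q\cdot\xi)$ for $\xi\in\T^d=\R^d/\Z^d$.

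We use three known inequalities. In the first two, $\zeta$ is a finite vector of independent variables with our law, and $u\ge1$.
\begin{itemize}
\item {\it Hanson--Wright} \cite{RV}. With probability at least $1-2e^{-u}$,
$|\zeta^\top Z\zeta-{\rm tr}\,Z|\le C(\sqrt u\|Z\|_F+u\|Z\|)$.
\item {\it Chaos bound} \cite[Theorem 3.1 and (2.1)]{KMR}. Let $\mathcal V$ be a set of matrices with $\|V\|_F\le\tau$ and $\|V\|\le b$, and let $\mathcal N(s)$ be its covering number at radius $s$ in operator norm. If $\beta\ge b$ and $\beta\ge\int_0^b\sqrt{\ln\mathcal N(s)}\,ds$, then with probability at least $1-2e^{-u}$,
$$\sup_{V\in\mathcal V}\big|\|V\zeta\|_2^2-\|V\|_F^2\big|\le C\big((\beta+b\sqrt u)(\beta+\tau)+b^2u\big).$$
\item {\it Matrix Bernstein} \cite[Theorem 1.4]{Tro}. If $Z_i\preceq I$ are independent centered symmetric $k\times k$ matrices and $\|\sum\Ex Z_i^2\|\le b$, then $\Pr(\lambda_{\max}(\sum Z_i)\ge s)\le ke^{-s^2/(2b+2s/3)}$ for $s>0$.
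\end{itemize}
We also use that the supremum of the modulus of a trigonometric polynomial with frequencies in $[-2N,2N]^d$ is at most twice its maximum on a fixed grid of $Cn$ points.

Define an operator $S$ on $l_2(\Z^d)$ and a matrix $M(\xi)$ indexed by $W$ by
$$(Sx)(q)=\frac1k\sum_{p\in\Theta}\sum_{g\in W}x(p+g(q-p)),\qquad
M(\xi)_{g,g'}=\frac1k\sum_{p\in\Theta}e((g'p-gp)\cdot\xi).$$
Both are self-adjoint and positive semidefinite, with
$$\langle Sx,x\rangle=\frac1{k|W|}\sum_{p\in\Theta}\sum_{t\in\Z^d}\Big|\sum_gx(p+gt)\Big|^2,\qquad
X^*MX=\frac1k\sum_{p\in\Theta}\Big|\sum_gX_ge(gp\cdot\xi)\Big|^2.\eqno(2.1)$$
Taking Fourier transforms gives $\widehat{Sx}(g^\top\xi)=\sum_{g'}M(\xi)_{g,g'}\hat x(g'^\top\xi)$. Thus the isometry $x\mapsto|W|^{-1/2}(\hat x(g^\top\xi))_g$ intertwines $S$ with multiplication by $M$. It therefore intertwines $f(S)$ with $f(M)$ for every bounded Borel function $f$, and so
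$$|\langle f(S)\delta_q,\delta_{q'}\rangle|\le\int_{\T^d}\|f(M(\xi))\|\,d\xi,\qquad
\|\widehat{f(S)\delta_q}\|_\infty\le|W|^{1/2}\sup|f|.\eqno(2.2)$$
Let $\mu(\xi)$ be the least eigenvalue of $M(\xi)$.

\begin{lemma}
Let $W$ and $\Theta\subset Q$ be arbitrary, let $0<\lambda\le\lambda_0\le1$, and put $\Phi=\int_{\{\mu\le\lambda_0\}}\min(1,\lambda/\mu)\,d\xi$. With high probability, all $v\in\ker A$ and all $T$ with $|T|\le m$ satisfy
$$\langle Sv,v\rangle\le C\,\frac{\ln^4n}{k}\,\|v\|_1^2,\eqno(2.3)$$
$$\|v_T\|_1\le C\Big(m\Phi+\frac{m\ln n}{\lambda k}+\sqrt{\frac{m\ln^4n}{\lambda_0k}}\Big)\|v\|_1.\eqno(2.4)$$
\end{lemma}

{\it Proof.} For $x\in l_2(\Z^d)$ define two matrices, with rows $p\in\Theta$ and with columns indexed by the orbits $O$ that meet $Q-\Theta$:
$$V_x(p,O)=k^{-1/2}\sum_{t\in O}x(p+t),\qquad \tilde V_x(p,O)=\frac{|W|}{|O|}V_x(p,O).$$
The matrix $\sqrt k\,V_x$ extends a function on orbits to $\Z^d$, correlates it with $x$, and restricts the result to $\Theta$. Together with (2.1), this gives
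$$\|V_x\|,\ \|\tilde V_x\|\le Ck^{-1/2}\|\hat x\|_\infty,\qquad\|\tilde V_x\|_F^2\le|W|\langle Sx,x\rangle.\eqno(2.5)$$
For $v\in\R^Q$ we have $Av=V_v\zeta$ and ${\rm tr}(\tilde V_x^\top V_v)=\langle Sx,v\rangle$. In particular $\langle Sv,v\rangle\le|W|\|V_v\|_F^2$.

We first estimate entropy as in \cite{KMR}. By the grid bound, a sum of $j$ characters with frequencies in $Q$ and random signs has expected supremum at most $C\sqrt{j\ln n}$. Maurey's sampling argument then covers the $l_1$ ball of $\R^Q$ by $\exp(Cs^{-2}\ln^2n)$ balls of radius $s\le1$ in the norm $\|\hat x\|_\infty$. For $s<1/n$ we use the volume bound $(1+2/s)^n$ instead. So the chaos bound applies to
$$\mathcal V=\{V_x:\ x\in\R^Q,\ \|x\|_1\le1,\ \|V_x\|_F\le\tau\}$$
with $b=Ck^{-1/2}$, $\beta=Ck^{-1/2}\ln^2n$ and $u=\ln n$. The deviation is at most $C\beta(\beta+\tau)$, which is less than $\tau^2$ when $\tau$ is a large constant multiple of $\beta$. If a null vector had $\|v\|_1=1$ and $\|V_v\|_F>\tau$, then scaling it down would give a deviation of $\tau^2$. This proves (2.3).

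Now write $v=v'+v''+v'''$, using the spectral projections of $S$ for $[0,\lambda]$, $(\lambda,\lambda_0]$ and $(\lambda_0,\infty)$. By (2.2) and (2.3),
$$\|v'\|_\infty\le\Phi\|v\|_1,\qquad\|v'''\|_2^2\le\frac{C\ln^4n}{\lambda_0k}\|v\|_1^2.$$
For the middle piece, let $f(s)=s^{-1}1_{(\lambda,\lambda_0]}(s)$ and $x_q=f(S)\delta_q$ for $q\in Q$. Then $v''(q)=\langle Sx_q,v\rangle$. Since $sf(s)^2=f(s)$, (2.2) gives $\langle Sx_q,x_q\rangle\le\Phi/\lambda$ and $\|\hat x_q\|_\infty\le C/\lambda$. By (2.5), the matrix $Z=\tilde V_{x_q}^\top V_{\delta_{q'}}$ has $\|Z\|_F^2\le C\Phi/(\lambda k)$ and $\|Z\|\le C/(\lambda k)$. By Hanson--Wright, with high probability, for all $q,q'\in Q$,
$$|\langle\tilde V_{x_q}\zeta,A\delta_{q'}\rangle-\langle Sx_q,\delta_{q'}\rangle|
\le C\Big(\sqrt{\frac{\Phi\ln n}{\lambda k}}+\frac{\ln n}{\lambda k}\Big)\le C\Big(\Phi+\frac{\ln n}{\lambda k}\Big).$$
Summing against $v(q')$ and using $Av=0$, we bound $|v''(q)|$ by the right side times $\|v\|_1$. Finally, $\|v_T\|_1\le m\max_Q(|v'|+|v''|)+\sqrt m\|v'''\|_2$, which gives (2.4).\done

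Suppose now that $W\ne\{I\}$ is generated by {\it reflections}, that is, by elements of order two fixing a hyperplane. Orthogonality will refer to the invariant form $\sum_ggx\cdot gy$. For each reflection, take the two primitive integer vectors on its $(-1)$-eigenline. These {\it roots} form a reduced crystallographic root system with Weyl group $W$, because the reflection in a root $\alpha$ changes any integer vector by an integer multiple of $\alpha$. Fix a set $R_+$ of positive roots. For a nonzero subspace $E$ spanned by roots, put
$$d_E=\dim E,\qquad\nu_E=|R_+\cap E|,\qquad h_E=2\nu_E/d_E\ge2.$$
If the roots in $E$ form an irreducible system, then $h_E$ is its Coxeter number \cite{Bou}. Maxima and minima over $E$ refer to these subspaces.

The sides of a box are measured by their numbers of lattice points. We treat boxes $\Theta\subset Q$ in two cases.
\begin{itemize}
\item[(I)] $W$ is the group of sign changes, $d\ge2$, and the sides satisfy $2\le w=w_1\le w_2\le\cdots\le w_d$ and $w_2\ge\ln n$.
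\item[(II)] $W$ is any reflection group in $GL_r(\Z)\times\{I_{d-r}\}$, where $r\le d$, and the first $r$ sides all equal $w\ge\ln n$.
\end{itemize}
In case (I), let $w_\alpha=w_i$ for the root $\alpha$ on the $i$-th axis. In case (II), let $w_\alpha=w$.

\begin{lemma}
In both cases there are an integer $D\ge1$ and $c_0\in(0,1)$, depending only on $W$, such that for almost every $\xi$,
$$\mu(\xi)\ge c_0\sigma(\xi),\qquad\mbox{where}\quad\sigma(\xi)=\prod_{\alpha\in R_+}\min(1,w_\alpha|D\alpha\cdot\xi|_\T)^2.$$
\end{lemma}

{\it Proof.} In case (I), $M$ is a tensor product of $2\times2$ matrices. Their least eigenvalues are
$$1-\Big|\frac{\sin2\pi w_i\xi_i}{w_i\sin2\pi\xi_i}\Big|\ge c\min(1,w_i|2\xi_i|_\T)^2,$$
so $D=2$ works. In case (II), $M$ involves only the first $r$ coordinates. We may therefore assume $d=r$ and $k=w^d$.

{\it Step 1.} We construct a trigonometric polynomial $\mathcal B(\xi',\xi)$, depending only on $W$, such that
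$$\mathcal B(g^\top\xi,\xi)=0\ \mbox{ if }g^\top\xi\ne\xi\mbox{ in }\T^d,\qquad
|\mathcal B(\xi,\xi)|=c\prod_{\alpha\in R_+}|\sin(\pi D\alpha\cdot\xi)|.\eqno(2.6)$$
Let $\omega_1,\ldots,\omega_l$ be the fundamental weights, and let $\omega_{l+1},\ldots,\omega_d$ be a rational basis of the fixed space of $W$. Choose $D$ so that all $D\omega_i$ lie in $\Z^d$. The functions $f_i(\xi)=\sum_{\omega\in W\omega_i}e(D\omega\cdot\xi)$ are invariant under $\xi\mapsto g^\top\xi$.

We recall the classical computation of their Jacobian (see \cite[Ch.~VI, \S3]{Bou}). Up to a factor of constant nonzero modulus, it equals
$$\sum_{\omega'_i\in W\omega_i}\det(\omega'_1,\ldots,\omega'_d)\,e\big(D(\omega'_1+\cdots+\omega'_l)\cdot\xi\big).$$
This sum is alternating under $W$. Its weights $\omega_1'+\cdots+\omega_l'$ are at most $\rho=\omega_1+\cdots+\omega_l$ in the dominance order, and the coefficient of $\rho$ is $\det(\omega_1,\ldots,\omega_d)\ne0$. The only strictly dominant weight that is at most $\rho$ is $\rho$ itself. So the sum is a nonzero multiple of the Weyl denominator $\prod_{\alpha\in R_+}\sin(\pi D\alpha\cdot\xi)$.

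View the $f_i$ as Laurent polynomials in $z_j=e(\xi_j)$. Changing one variable at a time, write
$$f_i(z')-f_i(z)=\sum_jf_{ij}(z',z)(z'_j-z_j),$$
where the $f_{ij}$ are Laurent polynomials and $f_{ij}(z,z)=\partial f_i/\partial z_j$. Let $\mathcal B=\det(f_{ij})$, the B\'ezoutian. If $z'\ne z$ is in the orbit of $z$, then $z'-z$ is a null vector of $(f_{ij})$. This proves (2.6).

{\it Step 2.} Let $\nu=|R_+|$. We claim that for every integer $\ell\ge1$ and all $\theta_1,\ldots,\theta_\nu\in(0,\frac12]$, some $j\in\{1,\ldots,\ell\}$ satisfies
$$|j\theta_i|_\T\ge c\min(1,\ell\theta_i)\quad\mbox{for all }i.\eqno(2.7)$$
Otherwise, take a sequence of instances whose best constants tend to $0$. The choice $j=1$ gives the constant $1/\ell$, so $\ell\to\infty$. Along a subsequence, each $\theta_i$ either tends to $0$ or stays above a fixed $2\varepsilon>0$.

Put $\kappa=\lceil1/\varepsilon\rceil^{-\nu}$. By the pigeonhole principle, at least $\kappa\ell$ values of $j$ have $|(j-1)\theta_i|_\T\le\varepsilon$ for all $i$. For these $j$, every $\theta_i$ of the second kind has $|j\theta_i|_\T\ge\varepsilon$. If $\theta_i\to0$, the number of $j\le\ell$ with $|j\theta_i|_\T\le\varepsilon'\min(1,\ell\theta_i)$ is at most
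$$(\ell\theta_i+2)\big(2\varepsilon'\min(1/\theta_i,\ell)+1\big)\le(6\varepsilon'+o(1))\ell.$$
For $\varepsilon'=\kappa/(12\nu)$, some $j$ survives all these exclusions. It satisfies (2.7) with the constant $\min(\varepsilon,\varepsilon')$, a contradiction.

{\it Step 3.} Let the frequencies of $\mathcal B(\cdot,\xi)$ lie in $[-b,b]^d$, with $b\ge1$ an integer. Put $\ell=\lfloor w/(4b)\rfloor$ and $u=\lceil w/2\rceil$. Outside a null set of $\xi$, no $D\alpha\cdot\xi$ is an integer and no positive multiple of $\xi$ is fixed by any $g^\top\ne I$. For such $\xi$, choose $j$ by (2.7) for the numbers $|D\alpha\cdot\xi|_\T$, and set
$$F(\xi')=\mathcal B(j\xi',j\xi)\;u^{-d}\sum_{p\in\{0,\ldots,u-1\}^d}e(p\cdot(\xi'-\xi))=\sum_pF_p\,e(p\cdot\xi').$$
Then $|F(\xi)|^2\ge c\sigma(\xi)$, $F(g^\top\xi)=0$ for $g\ne I$, and $\sum|F_p|^2\le C/k$. Since $2jb+u\le w$, the frequencies of $F$ lie in a translate of $\Theta$. Translating $\Theta$ only conjugates $M$ by a diagonal unitary matrix, so we may take this translate to be $\Theta$. By Cauchy--Schwarz and (2.1), every $X\in\mathbb C^W$ satisfies
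$$c\,\sigma(\xi)|X_I|^2\le\Big|\sum_gX_gF(g^\top\xi)\Big|^2=\Big|\sum_pF_p\sum_gX_ge(gp\cdot\xi)\Big|^2\le CX^*M(\xi)X.$$
Replacing $\xi$ by $g^\top\xi$ preserves $\sigma$ and relabels $M$ by $g'\mapsto gg'$. So the same bound holds for each $X_g$, and summing over $g$ finishes the proof.\done

\begin{lemma}
In both cases, for $1/n\le s\le1/2$, the set $\{\sigma\le s\}$ has measure at most $C\Psi(s)$, where $\Psi(s)=\max_Ew^{-d_E}s^{1/h_E}$.
\end{lemma}

{\it Proof.} Given $\xi$ with $0<\sigma(\xi)\le s$, choose positive roots greedily: $\beta_j$ minimizes $w_\alpha|D\alpha\cdot\xi|_\T$ among the roots outside $E_{j-1}={\rm span}(\beta_1,\ldots,\beta_{j-1})$. Stop when no such root has value less than $1$. We obtain $l\ge1$ roots with values $e^{-t_j}$, where $t_1\ge\cdots\ge t_l>t_{l+1}:=0$.

A positive root in $E_j\setminus E_{j-1}$ contributes a factor at least $e^{-2t_j}$ to $\sigma$, and one outside $E_l$ contributes $1$. Put $\tau_j=j(t_j-t_{j+1})$, $h_j=h_{E_j}$ and $\Lambda=\ln(1/s)$. Summation by parts gives
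$$\Lambda\le\sum_jh_j\tau_j,\qquad\sum_jt_j=\sum_j\tau_j.$$

There are boundedly many sequences $(\beta_j)$, so fix one. The $D\beta_j$ are linearly independent integer vectors. Hence, for uniform $\xi$, the numbers $|D\beta_j\cdot\xi|_\T$ are independent and uniform on $[0,\frac12]$. The density of $(t_j)$ is thus at most $\prod_j(2e^{-t_j}/w_{\beta_j})$. So the relevant $\xi$ have measure at most
$$\prod_j\frac2{w_{\beta_j}}\cdot\Pr\Big(\sum_jh_j\tau_j\ge\Lambda\Big),$$
where the $\tau_j$ are now independent standard exponential variables.

Let $h=\max h_j$, and let $i$ be the first index with $h_i=h$. Then $Y=\sum_{j<i}(h_j/h)\tau_j$ satisfies $\Ex e^Y\le C$. Also $\Pr(\sum_{j\ge i}\tau_j\ge u)\le(1+\Lambda)^{l-i}e^{-u}$ for every real $u\le\Lambda$. Condition on $Y$ and take $u=\Lambda/h-Y$. This bounds the probability by $C(\ln n)^{l-i}s^{1/h}$. Every $w_\alpha$ is at least $w$, and at most one is below $\ln n$, so $\prod_jw_{\beta_j}\ge w^i(\ln n)^{l-i}$. The measure is therefore at most $Cw^{-i}s^{1/h_{E_i}}$.\done

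We turn to necessity. Put
$$\mathcal E(x)=\max_{p\in\Theta}\sum_{t\in\Z^d}\Big|\sum_{g\in W}x(p+gt)\Big|^2.$$
The next lemma is a single-vector form of the quotient property, which is known for matrices with independent entries \cite{LPRT,Woj}.

\begin{lemma}
Let $\Theta$ be a box containing $0$, with sides at most $N^{1-\gamma}$ and $k\ge\ln^4n$. There is $c_2>0$ with the following property. Let $x\ne0$ be a fixed vector supported in $[-c_2N,c_2N]^d$, with
$$k\,\mathcal E(x)\le c_2\|x\|_1^2\ln n.$$
Then with high probability there is $z\in\R^Q$, with support disjoint from that of $x$, such that $Az=Ax$ and $\|z\|_1\le\eta\|x\|_1$.
\end{lemma}

{\it Proof.} Normalize $\|x\|_1=1/\eta$ and put $y=\sqrt k\,Ax$. The constants $C$ below do not depend on $c_2\le1$. Each $y_p$ is a linear form in $\zeta$ of variance at most $\mathcal E(x)$, so $\|y\|_\infty^2\le C\mathcal E(x)\ln n$ with high probability. By (2.5) and Hanson--Wright with $u=c_2\ln n$, we also have, with high probability,
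$$\|y\|_2^2\le Cc_2\ln n,\qquad\mbox{and hence}\qquad\|y\|_4^4\le Ck^{-1}\ln^3n=o(1).\eqno(2.8)$$

Fix a closed cube $\mathcal K\subset(-1,1)^d\setminus\{0\}$ that is disjoint from $g\mathcal K$ for all $g\ne I$. The lattice points of $N\mathcal K$ lie in distinct orbits. For small $c_2$, none of these orbits meets ${\rm supp}\,x-\Theta$. The cube $N\mathcal K$ contains $B\ge cn^\gamma$ disjoint sets $q_i+\Theta-\Theta$.

Let $G_i$ be the $k\times k$ block of $\sqrt k\,A$ with columns $q_i+\Theta$. These blocks are independent, identically distributed, and independent of $y$. The entries of any one column are independent, so $\Ex G_iG_i^\top=kI$. Moreover $\|G_i\|\le\sup_\xi|\sum_{t\in\Theta-\Theta}a_{q_i+t}e(t\cdot\xi)|$, so the grid bound gives $\Ex\|G_i\|^4\le Ck^2\ln^2n$. Let $G=[G_1\cdots G_B]$. Matrix Bernstein, applied to $I-G_iG_i^\top/k$, shows that
$$GG^\top\succeq\tfrac12kB\,I\eqno(2.9)$$
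except with probability $k\exp(-cB/\ln^2n)$.

Condition on a vector $y$ satisfying (2.8). For a column $b$ of $G$, define the Riesz product
$$\phi(b)=\prod_{p\in\Theta}(1+4y_pb_p).$$
By independence, $\Ex[\phi(b)b]=4y$. We have $|1+s|\le1+s+2s^4$ for all real $s$, and $\Ex(1+sb_p)^4\le1+Cs^2$ for $|s|\le1$. So, for small $c_2$,
$$\Ex|\phi|\le e^{C\|y\|_4^4}=1+o(1),\qquad\Ex\phi^4\le e^{C\|y\|_2^2}\le n^\gamma.$$
Let $z'$ give each column $b$ of $G$ the coefficient $\phi(b)/(4kB)$. Then $\Ex Gz'=y$ and $\Ex\|z'\|_1\le\frac14+o(1)$. Independence of the blocks and Cauchy--Schwarz give
$${\rm Var}\,\|z'\|_1\le\frac{\Ex\phi^2}B,\qquad
\Ex\|Gz'-y\|_2^2\le\frac{(\Ex\|G_1\|^4)^{1/2}(k^2\Ex\phi^4)^{1/2}}{Bk^2}.$$
Both are at most $Cn^{-\gamma/2}\ln n$. So with high probability $\|z'\|_1\le\frac12$ and $\|Gz'-y\|_2\le\frac14$.

Put $z''=G^\top(GG^\top)^{-1}(y-Gz')$. By (2.9), $\|z''\|_1\le\sqrt{kB}\|z''\|_2\le\sqrt2/4$. The vector $z=z'+z''$, extended by zero, satisfies $\sqrt k\,Az=y$ and $\|z\|_1\le1$.\done

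\begin{lemma}
Let $H$ be generated by the reflections in the roots lying in $E$. Suppose that $\|p-gp\|_2\le Cw$ for all $p\in\Theta$ and $g\in H$. If $L/w$ exceeds a sufficiently large constant, there is $x$ supported in $E\cap\Z^d\cap[-L,L]^d$ with
$$\|x\|_1\ge cL^{d_E},\qquad\mathcal E(x)\le CL^{d_E}(w/L)^{2\nu_E}.$$
\end{lemma}

{\it Proof.} Fix a smooth function $\psi\ne0$ on $E$, supported in $[-1,1]^d$, with $\psi(gu)=\det(g)\psi(u)$ for $g\in H$. One can take a radial cutoff times the product of the linear forms defining the $\nu_E$ mirrors. Put $x(q)=\psi(q/L)$ on $E\cap\Z^d$ and $x=0$ elsewhere. Riemann sums give the bound on $\|x\|_1$.

Fix $p\in\Theta$, and let $p',t'$ be the orthogonal projections of $p,t$ onto $E$. Then $p'=|H|^{-1}\sum_{g\in H}(p-gp)$ has length $O(w)$. The sum $\sum_{g\in H}x(p+gt)$ vanishes unless $p+t\in E$ and $\|t'\|_2\le CL$. This leaves $O(L^{d_E})$ values of $t$. For these, the sum equals $F(p'/L)$, where
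$$F(u)=\sum_{g\in H}\det(g)\,\psi(t'/L+gu).$$
The function $F$ is alternating, and its derivatives are bounded uniformly in $t$ and $L$. Each homogeneous term of its Taylor expansion at $0$ is alternating, and so vanishes on $\nu_E$ distinct hyperplanes. Hence the terms of degree below $\nu_E$ are zero, and $|F(p'/L)|\le C(w/L)^{\nu_E}$.

This proves the bound on $\mathcal E(x)$ with $H$ in place of $W$. Splitting $W$ into cosets $Hg$ and substituting $t\mapsto gt$ proves it for $W$.\done

\begin{theorem}
Let $A$ be given by (1.5), in case (I) or (II), and put
$$\Gamma=\max_E\Big(\frac m{w^{d_E}}\Big)^{h_E}.$$
In case (I), $\Gamma=(m/w)^2$. There are $c_1,C_1>0$ such that the following hold whenever $k\ge C_1m\ln^4n$.

(a) If $k\ge C_1m\Gamma\ln n$, then with high probability $\|v_T\|_1\le\frac13\|v\|_1$ for all $v\in\ker A$ and $|T|\le m$. In particular, (1.1) recovers every $m$-sparse vector.

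(b) Suppose that $0\in\Theta$, that the sides of $\Theta$ are at most $N^{1-\gamma}$, and that $m\le N$. If $k\le c_1m\Gamma\ln n$, then there is a deterministic $m$-sparse $x\ne0$ such that, with high probability, $Ax=Az$ for some $z$ of disjoint support with $\|z\|_1\le\eta\|x\|_1$. In particular, (1.1) fails to recover $x$.
\end{theorem}

{\it Proof.} (a) We apply Lemma 2.1 with $\lambda_0=c_0/2$ and $\lambda=Km\ln n/k$. Here $K\ge1$ is a constant so large that the second term of (2.4) contributes at most $1/9$. For large $C_1$ we have $1/n\le\lambda\le\lambda_0$, and the third term also contributes at most $1/9$.

Since $h_E\ge2$, we have $\Psi(2^i\lambda)\le2^{i/2}\Psi(\lambda)$. So Lemmas 2.2 and 2.3 give
$$\Phi\le c_0^{-1}\int_{\{\sigma\le1/2\}}\min(1,\lambda/\sigma)\,d\xi\le C\sum_{i\ge0}2^{-i}\Psi(2^i\lambda)\le C\Psi(\lambda).$$
Finally,
$$m\Psi(\lambda)\le\max_E(\Gamma\lambda)^{1/h_E}\le\max_E(K/C_1)^{1/h_E}.$$
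Thus the first term of (2.4) contributes at most $1/9$ once $C_1$ is large.

(b) Let $E$ attain the maximum, taking the first axis in case (I). Since $0\in\Theta$, the hypothesis of Lemma 2.5 on $\Theta$ holds. The two bounds on $k$ force $\Gamma\ge(C_1/c_1)\ln^3n$, so $m^{1/d_E}/w\to\infty$. Take $L=c_3m^{1/d_E}$, with $c_3\le c_2$ so small that the vector $x$ of Lemma 2.5 is $m$-sparse. Then $L\le c_2N$ and
$$\|x\|_1^2\ge cL^{d_E}(L/w)^{2\nu_E}\mathcal E(x)\ge c'\,m\Gamma\,\mathcal E(x).$$
For small $c_1$, Lemma 2.4 applies.\done

{\bf Remark 1.} In (b), (1.1) fails for every vector $x'$ with the sign pattern of $x$, including the one with entries $0,\pm1$. Indeed, $x'-\varepsilon(x-z)$ has the same measurements and a smaller $l_1$ norm for small $\varepsilon>0$. Changing the decoder does not restore stability. Suppose that the $l_1$ error of a decoder is always at most $K$ times the $l_1$ distance from the signal to the $m$-sparse vectors. It must return $x$ on $Ax=Az$, which forces $K\ge1/\eta$. In (a), by contrast, (1.1) has this property with $K=6$ \cite{FR}.

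\medskip
{\bf Remark 2.} Part (a) cannot be obtained from (1.2). For $0\in\Theta$, take a root line $E$ (the first axis in case (I)) and $L=Kw\le N$ in Lemma 2.5. Then $\Ex\|Ax\|_2^2\le\mathcal E(x)\le CK^{-2}\|x\|_2^2$. So RIP fails with probability $1-O(K^{-2})$ already at sparsity $O(Kw)$.

\begin{coro}
In case (I) or (II), let $0\in\Theta$, $w^2\le k$ and $N^\gamma\le k\le N^{1-\gamma}$. Then with high probability
$$m^*(A)\asymp\min_E\Big(\frac{k\,w^{2\nu_E}}{\ln n}\Big)^{1/(h_E+1)}.$$
In particular:

(i) for (1.3) on a cube, $m^*(A)\asymp(k^{1+2/d}/\ln n)^{1/3}$;

(ii) for (1.3) on a $2\times(k/2)$ window, $m^*(A)\asymp(k/\ln n)^{1/3}$;

(iii) if $W$ is irreducible of rank $r$ with Coxeter number $h$, and $d=r+1$, $w=\lceil\ln n\rceil$, then $m^*(A)=k^{1/(h+1)+o(1)}$.
\end{coro}

{\it Proof.} The minimum is the solution $m$ of $m\Gamma\ln n=k$. It tends to infinity, and a root line shows that it is at most $k^{2/3}$. So Theorem 2.6 applies to its constant multiples. For (iii) we need $h_E\le h$. Each $E$ is conjugate to a span of simple roots, and the Coxeter number of an irreducible system is one more than the height of its highest root \cite{Bou}. Hence every irreducible component in $E$ has Coxeter number at most $h$, and $h_E$ is a weighted mean of these numbers.\done

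For contrast, we record when the nearly linear rate of \cite{KMR} survives.

\begin{coro}
Let $W$ and $\Theta\subset Q$ be arbitrary. Suppose that for each $g\ne I$, every translate of the fixed space of $g$ contains at most $b$ points of $\Theta$. If $k\ge Cm(b+\ln^4n)$, then $m^*(A)\ge m$ with high probability.
\end{coro}

{\it Proof.} By Parseval's identity, $\int|M_{g,g'}|^2\le b/k$ for $g\ne g'$. If $\mu\le\frac12$, then $\|M-I\|_F^2\ge\frac14$. So $\Phi\le4|W|^2b/k$ for $\lambda=\lambda_0=\frac12$, and (2.4) applies.\done

For $W=\{\pm I\}$ we may take $b=1$. This includes the one-level matrices of \cite{HFZ} with any set of rows.

\section{Applications}

We apply the results to two choices made in designing an imaging system: the symmetry of the filter and the position of the sensor array.

\subsection{Symmetric Filters for Images}

\begin{coro}
Let $W\subset GL_2(\Z)$ be any finite group. Let $\Theta$ be a $w\times w$ square containing $0$, with $N^\gamma\le w\le N^{1-\gamma}$. The following hold with high probability.

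(i) If $W$ contains no reflection, then $m^*(A)\ge ck/\ln^4n$.

(ii) If $W$ contains a reflection and $w\le N^{3/4}$, then $m^*(A)\asymp k^{2/3}/(\ln n)^{1/3}$.

(iii) If $W$ contains a reflection and $w\ge N^{3/4}$, then $ck^2/(n\ln^4n)\le m^*(A)\le Ck^2/n$.
\end{coro}

{\it Proof.} A finite linear group in the plane either consists of rotations or is generated by reflections. In the first case Corollary 2.8 applies with $b=1$. In the second we are in case (II), and $\Gamma=(m/w)^2$ for $w\le m\le w^2$. Theorem 2.6 then gives (ii).

For the upper bound in (iii), take $x$ from Lemma 2.5, with $E$ a root line and $L=c_2N/2$. Let $u\ne0$ be an integer vector fixed by the corresponding reflection. Put $j=\lceil w^4/N^3\rceil=o(N)$ and $\bar x=\sum_{i=0}^{j-1}x(\cdot-iu)$. The $j$ summands lie on distinct parallel lines, and so do their sums over $H$ in the proof of Lemma 2.5. Hence $\|\bar x\|_1\ge cjN$ and $\mathcal E(\bar x)\le Cjw^2/N$. It follows that $k\,\mathcal E(\bar x)\le C\|\bar x\|_1^2$, so Lemma 2.4 applies. The vector $\bar x$ has $O(jN)=O(k^2/n)$ nonzero entries.

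For the lower bound, let $v\in\ker A$. Lemma 2.2 and the invariance of $\sigma$ give $\langle Sv,v\rangle\ge c_0\int\sigma|\hat v|^2$. Let $U$ be the set of $\xi$ at which two distinct positive roots have $w|D\alpha\cdot\xi|_\T<1$. Its measure is $O(1/k)$. Let $U'$ be the union of the strips $|D\alpha\cdot\xi|_\T\le\varepsilon/N$.

If $\alpha_i\ne0$, the strip for $\alpha$ meets each circle in the $i$-th coordinate direction in measure $2\varepsilon/N$. On such a circle, $\sup|\hat v|^2\le(2N+1)\int|\hat v|^2d\xi_i$. So $\int_{U'}|\hat v|^2\le\frac12\|v\|_2^2$ for a small constant $\varepsilon$. Outside $U\cup U'$ we have $\sigma\ge(\varepsilon w/N)^2$. By (2.3),
$$\tfrac12\|v\|_2^2\le\frac Ck\|v\|_1^2+\frac{Cn}k\langle Sv,v\rangle\le\frac{Cn\ln^4n}{k^2}\|v\|_1^2.$$
The inequality $\|v_T\|_1\le\sqrt m\|v\|_2$ finishes the proof.\done

Thus, up to logarithms, one mirror raises the size of a central square array from $m$ to $\min(m^{3/2},\sqrt{mn})$. The number of independent entries does not explain this. A mirror roughly halves that number, while invariance under quarter turns divides it by about four and keeps the nearly linear rate.

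\subsection{Position of the Window}

Without symmetry, translating $\Theta$ does not change the law of $A$. With symmetry, it can change the exponent.

\begin{coro}
Let $A$ be given by (1.3), and let $\Theta$ be a box at a corner of $Q$ with all sides $w_i\ge2$. Then $m^*(A)\ge ck/\ln^4n$ with high probability.
\end{coro}

{\it Proof.} Number each coordinate $1,2,\ldots$ starting from the corner. The compression of $S$ to $\R^Q$ is $\bigotimes_i(I+Y_i)$, where $Y_i(j,l)=1/w_i$ if $j+l\in\{2,4,\ldots,2w_i\}$, and $Y_i(j,l)=0$ otherwise. The matrix $Y_i$ splits into a block of odd indices and a block of even indices. Each block has squared Frobenius norm at most $(w_i+1)/(2w_i)\le3/4$. Hence $\langle Sv,v\rangle\ge(1-\sqrt3/2)^d\|v\|_2^2$ on $\R^Q$, and (2.3) gives the claim.\done

So the leading-rows construction of \cite{HFZ} extends to several levels with at most a logarithmic loss. The freedom to choose the rows, stated in their Corollary 2.4, is what does not extend at that rate.

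\section{Conclusion}

In dimension two and higher, mirror symmetry of a random filter costs a power of the sparsity when the filter is observed on a central window. Theorem 2.6 gives the required number of measurements up to a constant factor, in terms of ranks and Coxeter numbers. For images, the loss can be avoided by using rotational symmetry or, for (1.3), by moving the window to a corner. The lower bounds concern recovery of all sparse signals and make no claim about signals with random support. The sharp constants, and the logarithmic gap in Corollary 3.1(iii), remain open.

\end{document}
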